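\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\title{Hypothesis Testing with Bounded Total Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In binary hypothesis testing under mutual information privacy, respondents randomize their own samples and leakage is measured under both hypotheses. This work asks whether the total leakage of all respondents must grow as the error probability $\delta$ tends to zero, when arbitrarily many respondents may interact in public. For any two distinct, mutually absolutely continuous sources, the total leakage can be kept bounded if and only if an explicit integral of the tails of the likelihood ratio converges. Two Gaussians of equal variance pass this test. If the R\'enyi divergences of some order above one are finite in both directions, the least total leakage is determined up to a factor $1+o(1)$ and an additive constant. It is an integral of the high privacy tradeoff for a single respondent. If in addition both tails of the log-likelihood ratio are heavy enough, as for these Gaussians, the least leakage in $r$ rounds is asymptotically a single-letter constant times the $r$-fold iterated logarithm of $1/\delta$.
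\end{abstract}

\section{INTRODUCTION}
A survey meant to decide between two models of a population need not learn much about any one respondent. Liao, Sankar, Tan and Calmon \cite{LSTC16,LSTC17} made this precise for finite alphabets. Every respondent applies the same \textit{privacy mechanism}, the mutual information between its input and output is bounded under each hypothesis, and the utility is the relative entropy between the two output distributions. In their high privacy limit each respondent leaks very little, but the test then needs many respondents. The leakage of the whole dataset grows in proportion to $\log(1/\delta)$, where $\delta$ is the error probability.

In this paper, we ask whether this growth is necessary. We keep the local randomization and the two leakages of \cite{LSTC16}, but let mechanisms depend on earlier public messages, and let respondents speak repeatedly. For mutually absolutely continuous sources, we give a necessary and sufficient integral test for the total leakage to stay bounded as $\delta\to0$. When the test is passed, infinitely many respondents can establish the true hypothesis with certainty while leaking finitely many nats in all. Under a moment condition, we find the growth of the least leakage, with its leading constant, in terms of the tradeoff problem of \cite{LSTC16}. Under a further tail condition, we show that each added round of interaction applies one more logarithm to the leakage. For unit variance Gaussians whose means differ by a small $\mu$, the least leakage is of order $\mu^{-2}$ uniformly in $\delta\le1/4$.

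{\bf Related work}: Total leakage is known in communication complexity as information cost. The closest work concerns this cost at a given level of accuracy. Braverman \textit{et al.} \cite{BGMNW} bound the squared Hellinger distance between the two transcript distributions by a multiple of the information cost when the likelihood ratio is bounded, and they treat Gaussians by truncation. The Hellinger distance is bounded, so their lower bound does not grow as $\delta\to0$. Moreover, truncation removes the tails that decide our question. Kazemi and Jog \cite{KJ26} study the information complexity of a simple test with a prescribed advantage, measured under one distribution, and obtain tight bounds for the coin problem. We are not aware of an earlier criterion for bounded leakage, or of earlier sharp asymptotics in $\delta$ for general pairs of sources.

When the resource is the number of respondents, interaction is known to be of little use for simple tests. This is shown for local differential privacy by Joseph \textit{et al.} \cite{JMNR}, and for sequential protocols over any convex set of channels by Kazemi \textit{et al.} \cite{KPJ25}. For total leakage we find that the gain can be unbounded.

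Our protocols adapt Wald's sequential test \cite{Wald}. They also borrow an idea from Gaussian channels with feedback: spend heavily only when the current guess is wrong. There it gives zero error with bounded expected energy, and error probabilities that decay as exponential towers; see Gallager and Nakibo\u{g}lu \cite{GN10} and the earlier work they describe. Iterated logarithms also govern the benefit of rounds in \cite{BCKWY,Liu21}. The advantage of rare outputs over small perturbations is familiar from \cite{AGKN}. Unbounded likelihood ratios are known to be decisive for testing with finite memory \cite{Cover69} and for social learning, where Rosenberg and Vieille \cite{RV19} give a different integral test for a different cost. Our main technical contribution is a converse with the sharp constant for fully interactive protocols (Lemmas \ref{lem:sep} and \ref{lem:conv}).

\section{NOTATION}
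Logarithms are natural, $D$ is relative entropy and $I$ is mutual information. A mechanism $W$ is a Markov kernel with a finite output alphabet. For an input distribution $P$, its output distribution is $PW$ and its leakage is $I(P,W)$. For $k\in\{1,2\}$ we put $\bar k=3-k$. We use the nonnegative convex functions
\[
\phi(z)=z-1-\log z,\qquad \psi(z)=z\log z-z+1 .
\]
The $r$-fold iterate of $x\mapsto\max\{1,\log x\}$ is $\log^{(r)}$, and $\log^*x$ is the least $r$ with $\log^{(r)}x=1$.

For nonnegative functions, $F\simeq F'$ means that for every $\epsilon>0$ there is a constant $C_\epsilon$ such that $|F-F'|\le\epsilon F'+C_\epsilon$ for all values of the arguments. Thus $F$ is bounded if $F'$ is bounded, and $F/F'\to1$ if $F'\to\infty$. Constants may depend on the two sources unless they are called absolute.

\section{SYSTEM MODEL}
Let $P_1\ne P_2$ be mutually absolutely continuous distributions on a measurable space $\mathcal X$, and let $\ell=\log(dP_2/dP_1)$. Respondent $i$ holds $X_i$. Under hypothesis $H_k$ the $X_i$ are i.i.d.\ with law $P_k$, and we write $\PP_k$ and $\E_k$ for probability and expectation.

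A \textit{protocol} involves a finite number $n$ of respondents and a bounded number of public messages from finite alphabets. The earlier messages determine who speaks next. The law of a message depends only on the speaker's sample and the earlier messages. Respondents may speak many times, and a public coin is a message that ignores the sample. The decision is a function of the transcript $\Pi$. A protocol is \textit{sequential} if each respondent speaks at most once. It has \textit{$r$ rounds} if it consists of a public coin followed by $r$ stages, in each of which all respondents simultaneously send a (possibly empty) message.

Let $I_k$ be the value of $I(X^n;\Pi)$ under $H_k$. The least total leakage is
\begin{equation}
\cL(\delta)=\inf\big\{I_1+I_2:\ \PP_k(\text{decide }H_{\bar k})\le\delta\text{ for }k=1,2\big\},
\end{equation}
where the infimum is over all $n$ and all protocols. Restricting it to $r$ rounds defines $\cL_r(\delta)$. Our results are stated for $0<\delta\le1/4$.

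The problem in \cite{LSTC16} is to maximize $D(P_1W\|P_2W)$ subject to $I(P_k,W)\le\epsilon_k$ for $k=1,2$. We allow any finite output alphabet and weight the two constraints by $1$ and $e^{-t}$. This gives the price of one nat of evidence,
\begin{equation}\label{eq:c}
c_k(t)=\inf_{W:\,P_1W\ne P_2W}\frac{I(P_k,W)+e^{-t}I(P_{\bar k},W)}{D(P_kW\|P_{\bar k}W)},\qquad 0\le t\le\infty .
\end{equation}
Erasing the output with probability $1-\eta$ multiplies all three terms by $\eta$. Hence $c_k(t)$ is a property of the high privacy limit. Also, $c_k(t)$ decreases to $c_k(\infty)$ as $t\to\infty$.

The tails of the likelihood ratio enter through
\begin{equation}\label{eq:gamma}
G_1(s)=-\log P_2(\ell\ge s),\qquad G_2(s)=-\log P_1(\ell\le-s),\qquad
\gamma_k(t)=\inf_{0\le s\le t}e^{-s}G_k(s).
\end{equation}
We have $0<G_k(0)<\infty$, and $G_k$ increases to infinity (it may take the value $\infty$). The function $\gamma_k$ is positive and nonincreasing, with limit $\gamma_k(\infty)$. It is continuous, since $\gamma_k(t+h)\ge e^{-h}\gamma_k(t)$ for $h\ge0$. Some of our results use the conditions
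\begin{align}
&\int e^{-a\ell}\,dP_1+\int e^{a\ell}\,dP_2<\infty\quad\text{for some }a>0,\tag{M}\label{M}\\
&\log G_k(s)=o(s)\quad\text{as }s\to\infty,\text{ for }k=1,2.\tag{T}\label{T}
\end{align}
Condition \eqref{M} says that both R\'enyi divergences of order $1+a$ are finite. It always holds on a finite alphabet. Gaussians of equal variance satisfy both conditions.

\section{MAIN RESULTS}
Our first result decides when the leakage stays bounded. The second gives its growth, and the third gives the effect of limiting the number of rounds.

\begin{theorem}\label{thm:bounded}
For distinct, mutually absolutely continuous $P_1$ and $P_2$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_\delta\cL(\delta)<\infty$.
\item[(b)] $\int_0^\infty\big(\gamma_1(t)+\gamma_2(t)\big)\,dt<\infty$.
\item[(c)] There is an infinite sequential scheme, in which respondent $i$ sends one bit $Y_i$, such that $I(X^\infty;Y^\infty)<\infty$ under both hypotheses and $Y^\infty$ determines the true hypothesis almost surely.
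\end{enumerate}
\end{theorem}

\begin{remark}
Without mutual absolute continuity, (a) always holds. Take a set that is null under exactly one source, and ask the respondents in turn whether their sample lies in it, stopping at the first positive answer or after many negative ones. The leakage is at most the entropy of a geometric variable. The question of boundedness is therefore settled for every pair of distinct sources.
\end{remark}

\begin{theorem}\label{thm:growth}
Assume \eqref{M}. Then
\begin{equation}\label{eq:growth}
\cL(\delta)\simeq\int_0^{\log(1/\delta)}\big(c_1(t)+c_2(t)\big)\,dt .
\end{equation}
This is attained by sequential protocols in which the leakage of every individual respondent is as small as desired. For each $k$,
\begin{enumerate}
\item if $\gamma_k(\infty)>0$, then $c_k(\infty)>0$ and $\int_0^Tc_k\simeq c_k(\infty)\,T$;
\item if $\gamma_k(\infty)=0$, then $\int_0^Tc_k\simeq\int_0^T\gamma_k$.
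\end{enumerate}
\end{theorem}

\begin{remark}
Suppose the public log-odds in favor of $H_1$ equal $t$. Such a history is $e^{t}$ times less likely under $H_2$, so leakage under $H_2$ is discounted by $e^{-t}$ and further evidence costs $c_1(t)$ per nat. A mechanism that raises a rare alarm on $\{\ell\ge s\}$ buys evidence, through its silence, at a price of about $(e^{-s}+e^{-t})G_1(s)$. Minimizing over $s$ leads to $\gamma_1$. The converse shows that, to first order, nothing is gained by returning to a respondent whose sample is already partly revealed.
\end{remark}

Let $\mathsf C(W)=-\min_{0\le s\le1}\log\sum_y(P_1W)(y)^{1-s}(P_2W)(y)^s$ be the Chernoff information of the output, and put
\[
\kappa=\inf_{W:\,P_1W\ne P_2W}\frac{I(P_1,W)+I(P_2,W)}{\mathsf C(W)} .
\]

\begin{theorem}\label{thm:rounds}
Under \eqref{M}, we have $0<\kappa<\infty$ and $\cL_1(\delta)\simeq\kappa\log(1/\delta)$. Under \eqref{M} and \eqref{T},
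\begin{equation}
\cL_r(\delta)\simeq\kappa\log^{(r)}(1/\delta),
\end{equation}
with constants $C_\epsilon$ that do not depend on $r$. In particular, under both conditions $\cL_{r(\delta)}(\delta)$ stays bounded as $\delta\to0$ if and only if $r(\delta)\ge\log^*(1/\delta)-O(1)$.
\end{theorem}

\begin{proposition}\label{prop:gauss}
There are absolute constants $\mu_0,C>0$ such that, for $P_1=\mathcal N(0,1)$ and $P_2=\mathcal N(\mu,1)$ with $0<\mu\le\mu_0$,
\[
C^{-1}\mu^{-2}\le\cL(\delta)\le C\mu^{-2}\qquad\text{for all }0<\delta\le1/4 .
\]
\end{proposition}

\section{PROOFS OF THE MAIN RESULTS}
We first express leakage and utility through posteriors. For a bounded probability density $f$ with respect to $P_1$, put
\[
Z=\int f\,dP_2>0,\qquad \Delta_1=\int\psi(f)\,dP_1,\qquad \Delta_2=\int\psi(f/Z)\,dP_2 .
\]
If $fP_1$ is the posterior of a sample under $H_1$, then $(f/Z)P_2$ is its posterior under $H_2$, and $\Delta_k$ is the relative entropy of the posterior from $P_k$. Exchanging the hypotheses turns $(f,Z,\Delta_1,\Delta_2)$ into $(f/Z,1/Z,\Delta_2,\Delta_1)$, so we state most lemmas for $k=1$ only. Direct calculation gives
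\begin{equation}\label{eq:split}
\int\psi(f)\,dP_2=Z\Delta_2+\psi(Z).
\end{equation}
For a mechanism with output $Y$, take $f=W(Y|\cdot)/(P_1W)(Y)$. Then
\begin{equation}\label{eq:mech}
I(P_1,W)=\E_1\Delta_1,\quad I(P_2,W)=\E_1[Z\Delta_2],\quad
D(P_1W\|P_2W)=\E_1\phi(Z),\quad D(P_2W\|P_1W)=\E_1\psi(Z).
\end{equation}

In a protocol, the probability of a transcript given $x^n$ is a product of functions of the individual $x_i$, as one sees by grouping the messages by speaker (cf.\ \cite{BGMNW}). So the samples remain independent given the transcript. Let $f_i$ be the posterior density of $X_i$ under $H_1$, with associated $Z_i,\Delta_{1,i},\Delta_{2,i}$. Let $L$ be the likelihood ratio $d\PP_2/d\PP_1$ of the transcript, and let $\lambda=-\log L$. Then
\begin{equation}\label{eq:prod}
L=\prod_iZ_i,\qquad I_k=\sum_iI_{k,i},\quad\text{where } I_{k,i}=\E_k\Delta_{k,i}.
\end{equation}

Suppose both errors are at most $\delta$. Splitting according to the decision, and separately using Markov's inequality, gives
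\begin{equation}\label{eq:tail}
\PP_1(\lambda\le y)\le\min\{\delta(1+e^y),\,e^y\}.
\end{equation}
Integrating over $y\le t$ gives
\begin{equation}\label{eq:depth}
\E_1\min\{\lambda,t\}\ge t-3\qquad\text{for }0\le t\le\log(1/\delta).
\end{equation}

\subsection{Related Lemmas: One Respondent}

\begin{lemma}\label{lem:crude}
Under \eqref{M} there are $b,B_0\ge1$ such that, for every $f$,
\begin{gather}
-\log Z\le b(1+\Delta_1),\qquad \log Z\le b(1+\Delta_2),\label{eq:b}\\
\phi(Z)\le B_0(\Delta_1+Z\Delta_2).\label{eq:crude}
\end{gather}
Moreover, $D(P_kW\|P_{\bar k}W)\le B_0\big(I(P_1,W)+I(P_2,W)\big)$ for every $W$ and $k$.
\end{lemma}
\begin{proof}
By Jensen's inequality and the Donsker--Varadhan inequality,
\[
-\log Z\le-\int\ell f\,dP_1\le\frac1a\Big(\Delta_1+\log\int e^{-a\ell}dP_1\Big).
\]
This and symmetry give \eqref{eq:b}.

If $Z\le e^{-2b}$, then $\Delta_1\ge1$ and $\phi(Z)\le-\log Z\le2b\Delta_1$. If $Z\ge e^{2b}$, then $\Delta_2\ge1$ and $\phi(Z)\le Z\Delta_2$. In between, $\phi(Z)$ is at most a constant times $(Z-1)^2$. Let $\omega>0$ be the mass of the measure $P_1\wedge P_2$. Integrate $|Z-1|\le|f-1|+|f-Z|$ against this measure and apply Pinsker's inequality to get $\omega|Z-1|\le\sqrt{2\Delta_1}+Z\sqrt{2\Delta_2}$. This proves \eqref{eq:crude}. The last claim follows from \eqref{eq:mech} and symmetry.
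\end{proof}

The next lemma bounds the utility by an integral of pointwise convex functions of $f$. This form will let us add up the costs incurred at different levels of confidence. The coefficient $1$ of its last term is the source of the sharp constant.

\begin{lemma}\label{lem:sep}
For every $b\ge1$ there is a constant $B$ such that every $f$ with $-\log Z\le b(1+\Delta_1)$ satisfies
\begin{equation}\label{eq:sep}
\phi(Z)\le B\Delta_1+\int_{\ell\ge0}\frac{\psi(f)}{G_1(\ell)}\,dP_2 .
\end{equation}
Condition \eqref{M} is not required.
\end{lemma}
\begin{proof}
If $Z\le e^{-2b}$, then $\phi(Z)\le2b\Delta_1$ as above. Otherwise $\theta=1-1/Z$ lies in $\mathcal V=[-e^{2b},1)$.

Let $X\sim P_2$, let $U$ be independent and uniform on $[0,1]$, and put
\[
\xi=-\log\big(P_2\{x:\ell(x)>\ell(X)\}+U\,P_2\{x:\ell(x)=\ell(X)\}\big).
\]
By the randomized probability integral transform, $\xi$ is exponential with mean $1$. We have $\xi\ge G_1(\ell(X))$ when $\ell(X)\ge0$, and $\xi\le G_1(0)$ when $\ell(X)<0$.

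Define $g=G_1(\ell)$ on $\{\ell\ge0\}$ and $g=\beta$ on $\{\ell<0\}$, where $\beta\in(0,1]$. We claim that for small $\beta$,
\begin{equation}\label{eq:dom}
\E|e^{vg(X)}-1|\le\E|e^{v\xi}-1|\qquad\text{for all }v\in\mathcal V .
\end{equation}
On $\{\ell\ge0\}$ the comparison holds pointwise. On $\{\ell<0\}$ we have
\[
|e^{v\beta}-1|\le e|v|\beta,\qquad |e^{v\xi}-1|\ge|v|\,\xi\exp\big(-e^{2b}G_1(0)\big).
\]
Since $\E[\xi;\,\ell(X)<0]>0$, the claim holds for some $\beta$ depending only on $b$ and the sources.

The convex conjugate of $\psi$ is $y\mapsto e^y-1$, so $\theta g(f-1)\le\psi(f)+e^{\theta g}-1-\theta g$. Divide by $g>0$ and integrate against $P_2$. Using \eqref{eq:dom} and $\E e^{v\xi}=1/(1-v)$, we get for either sign of $\theta$
\[
\theta(Z-1)-\int\frac{\psi(f)}g\,dP_2\le\int_0^\theta\E\big[e^{vg(X)}-1\big]dv\le\int_0^\theta\frac{v\,dv}{1-v}=-\log(1-\theta)-\theta .
\]
Since $\theta Z+\log(1-\theta)=\phi(Z)$, this says $\phi(Z)\le\int\psi(f)g^{-1}dP_2$. The set $\{\ell<0\}$ contributes at most $\Delta_1/\beta$, because $dP_2\le dP_1$ there. Take $B=\max\{2b,1/\beta\}$.
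\end{proof}

We will combine \eqref{eq:sep} with
\begin{equation}\label{eq:weight}
\gamma_1(t)\le G_1(s)\,(e^{-s}+e^{-t})\qquad\text{for all }s,t\ge0,
\end{equation}
which follows by using the point $\min\{s,t\}$ in \eqref{eq:gamma}.

\subsection{Related Lemmas: The Interactive Converse}
To stop a protocol without overshoot, we reveal its messages gradually, in the spirit of the signal splitting of \cite{BGPW}. Write the messages in binary and pad the transcript to $N$ bits. During the time interval $[m-1,m)$, show the observer a Brownian motion whose drift is the $m$th bit, with its time axis $[0,\infty)$ compressed into that interval. The noise is independent of everything else. The posterior of the bit then moves continuously to its true value.

Let $(\mathcal F_u)_{0\le u\le N}$ be the observer's filtration. Put $f_i(u)=\E_1[f_i|\mathcal F_u]$, and define $Z_i(u)$ and $\Delta_{k,i}(u)$ from $f_i(u)$. There are finitely many transcripts, so these processes are bounded and continuous, and $Z_i(u)$ is bounded away from zero.

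On each unit interval only the speaker's $f_i$ moves, and the speaker is known at the start of the interval. Hence $L(u)=\prod_iZ_i(u)$ and $L(u)f_i(u)/Z_i(u)$ are $\PP_1$-martingales. It follows that $L(u)=e^{-\lambda(u)}$ is the likelihood ratio on $\mathcal F_u$ and that $f_i(u)/Z_i(u)$ is a $\PP_2$-martingale. By convexity, $\Delta_{k,i}(u)$ is a $\PP_k$-submartingale. So every stopping time $\sigma\le N$ satisfies
\begin{equation}\label{eq:stop}
\E_k\Delta_{k,i}(\sigma)\le I_{k,i},\qquad \E_1\lambda(\sigma)=\sum_i\E_1\phi(Z_i(\sigma)).
\end{equation}

\begin{lemma}\label{lem:conv}
For every $b\ge1$ and $\epsilon>0$ there are $w_0\in(0,1]$ and $t_0>0$ with the following property. Consider any protocol and any stopping time $\zeta\le N$ such that $-\log Z_i(u)\le b(1+\Delta_{1,i}(u))$ for all $i$ and all $u\le\zeta$. Let $\tau_t=\zeta\wedge\inf\{u:\lambda(u)\ge t\}$. If, for some $\alpha,T>0$, we have $\E_1\lambda(\tau_t)\ge\alpha t-3$ for all $t\in[0,T]$, then
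\[
\alpha\int_0^Tw(t)\,dt\le(1+\epsilon)I_1+\epsilon I_2+4,\qquad\text{where }w(t)=\min\{w_0,\gamma_1(t+t_0)\}.
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the measure on $[0,T]$ with $\nu([t,T])=w(t)$. Its mass is at most $w_0$, and $\int t\,d\nu=\int_0^Tw$. Put $M_i(t)=\E_1\phi(Z_i(\tau_t))$ and $M=\sum_iM_i$. By \eqref{eq:stop} and continuity, $M(t)=\E_1\lambda(\tau_t)\le t$. It suffices to prove
\begin{equation}\label{eq:goal}
\int M\,d\nu\le(1+\epsilon)I_1+\epsilon I_2+1 .
\end{equation}

Fix $K>1$ and a respondent $i$, and drop the index $i$ from $f,Z,\Delta_1,\Delta_2$. Let $\rho$ be the first time that $Z=K$ (infinite if there is none). Put $\sigma_t=\tau_t\wedge\rho$ and $\tilde M_i(t)=\E_1\phi(Z(\sigma_t))$.

\textit{Step 1: the evidence obtained after $\rho$.} Since $Z$ has mean one at every stopping time, the hypothesis on $\zeta$ gives
\[
M_i(t)-\tilde M_i(t)=\E_1\big[\log K-\log Z(\tau_t);\ \rho<\tau_t\big]\le(\log K+b)\,\PP_1(\rho<\tau_t)+bI_{1,i}.
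\]
Also $\phi(K)\PP_1(\rho<\tau_t)\le\tilde M_i(t)$. Therefore
\begin{equation}\label{eq:step1}
M_i(t)\le\Big(1+\frac{\log K+b}{\phi(K)}\Big)\tilde M_i(t)+bI_{1,i}.
\end{equation}

\textit{Step 2: adding up the levels.} Let $a_x(t)=\E_1\psi\big(f(\sigma_t)(x)\big)$. For each $x$ this is nonnegative and nondecreasing in $t$, because $f(u)(x)$ is a martingale and $\psi$ is convex. By Lemma \ref{lem:sep},
\begin{equation}\label{eq:levels}
\tilde M_i(t)\le BI_{1,i}+\int_{\ell\ge0}\frac{a_x(t)}{G_1(\ell(x))}\,dP_2(x).
\end{equation}
If $\ell(x)\ge0$, then \eqref{eq:weight} gives $\nu([t,T])/G_1(\ell(x))\le e^{-\ell(x)}+e^{-t_0}e^{-t}$ for all $t\in[0,T]$. The superlevel sets of $a_x$ are half-lines. Integrating this bound over the levels gives
\[
\frac1{G_1(\ell(x))}\int a_x\,d\nu\le e^{-\ell(x)}a_x(T)+e^{-t_0}\int_0^\infty e^{-t}a_x(t)\,dt .
\]
We now integrate against $P_2$. Since $e^{-\ell}dP_2=dP_1$, the first term contributes at most $\E_1\Delta_1(\sigma_T)\le I_{1,i}$.

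For the second term, put $V=Z\Delta_2$ and $v(t)=\E_1V(\sigma_t)$. We have $\psi\le K\phi$ on $(0,K]$, because both functions vanish to first order at $1$ and $\psi''\le K\phi''$ there. So \eqref{eq:split} gives $\int a_x(t)\,dP_2(x)\le v(t)+K\tilde M_i(t)$. Also $\tilde M_i\le M_i$ by convexity of $\phi$. With \eqref{eq:levels}, we obtain
\begin{equation}\label{eq:step2}
\int\tilde M_i\,d\nu\le(1+w_0B)I_{1,i}+e^{-t_0}\int_0^\infty e^{-t}\big(v(t)+KM_i(t)\big)\,dt .
\end{equation}

\textit{Step 3: charging $v$ to the leakage under $H_2$.} The functional $V=\int f\log(f/Z)\,dP_2$ is convex in $f$, so $V(u)$ is a $\PP_1$-submartingale. Fix an integer $j\ge1$. Up to time $\sigma_j$ we have $L\ge e^{-j}$ and $Z\le K$. Hence the process
\[
\Big(\frac{L(u)}{Z(u)}-\frac{e^{-j}}K\Big)V(u),
\]
stopped at $\sigma_j$, is a $\PP_1$-submartingale. Indeed, while $i$ speaks, the first factor is constant and nonnegative. While someone else speaks, the first factor is a martingale and $V$ is constant.

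At any stopping time, $\E_1[LV/Z]=\E_2\Delta_2$. Optional stopping therefore gives
\[
e^{-j}\big(v(j)-v(j-1)\big)\le K\big(\E_2\Delta_2(\sigma_j)-\E_2\Delta_2(\sigma_{j-1})\big).
\]
The function $v$ is bounded and nondecreasing, with $v(0)=0$. Summing by parts,
\begin{equation}\label{eq:step3}
\int_0^\infty e^{-t}v(t)\,dt\le\sum_{j\ge1}(e^{1-j}-e^{-j})v(j)=\sum_{j\ge1}e^{1-j}\big(v(j)-v(j-1)\big)\le eKI_{2,i}.
\end{equation}

Finally, combine \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}, sum over $i$, and use $M(t)\le t$:
\[
\int M\,d\nu\le\Big(1+\frac{\log K+b}{\phi(K)}\Big)\Big[(1+w_0B)I_1+Ke^{-t_0}(eI_2+1)\Big]+w_0bI_1 .
\]
Choosing first $K$ large, and then $w_0$ small and $t_0$ large, proves \eqref{eq:goal}.
\end{proof}

\subsection{Related Lemmas: Sequential Protocols}
Let $R_k(W,t)$ denote the ratio in \eqref{eq:c}. We say that $W$ has \textit{jumps at most $J$} if $|\log((P_2W)(y)/(P_1W)(y))|\le J$ for every output $y$ of positive probability.

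\begin{lemma}\label{lem:seq}
For $k=1,2$ and $j=0,1,\dots$, let $W_{k,j}$ be mechanisms with distinct output distributions and jumps at most $J$. Let $\bar c_k$ be finite nonincreasing functions with $R_k(W_{k,\lfloor t\rfloor},t)\le\bar c_k(t)$ for all $t\ge0$. Then some sequential protocol has errors at most $\delta$ and
\begin{equation}\label{eq:seq}
I_1+I_2\le\sum_{k=1}^2\Big(\int_0^{\log(1/\delta)}\bar c_k(t)\,dt+(J+2)\,\bar c_k(0)\Big).
\end{equation}
If both $\bar c_k$ are integrable, an infinite sequential scheme with the same mechanisms has finite leakages and determines the hypothesis almost surely.
\end{lemma}
\begin{proof}
Let $L_m=e^{-\lambda_m}$ be the likelihood ratio after $m$ messages. Respondent $m+1$ uses $W_{1,\lfloor\lambda_m\rfloor}$ if $\lambda_m\ge0$, and $W_{2,\lfloor-\lambda_m\rfloor}$ otherwise. Call this mechanism $W_m$, and let $d_m=D(P_1W_m\|P_2W_m)$. We first run the scheme forever and show that
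\begin{equation}\label{eq:occ}
\E_1\sum_md_m\mathbf 1\{0\le\lambda_m\le t\}\le t+J+1\qquad\text{for all }t\ge0 .
\end{equation}
Let $F(z)=-\log z+e^{-J}z$ on $[e^{-t-J},e^J]$, and extend $F$ to $[0,\infty)$ by its tangent lines. Then $F$ is convex and nonincreasing, $F(0)=t+J+1$, and $F(1)\ge0$. So $F(L_m)$ is a $\PP_1$-submartingale bounded above by $t+J+1$. When $0\le\lambda_m\le t$, the next value $L_{m+1}$ lies in $[e^{-t-J},e^J]$, and the conditional mean increment is exactly $d_m$. This proves \eqref{eq:occ}. The symmetric bound holds under $\PP_2$ for $-t\le\lambda_m<0$.

Only finitely many mechanisms are used while $|\lambda_m|\le t$, and on such histories the two probabilities differ by a factor at most $e^t$. So the expected number of such steps is finite under both hypotheses, and $|\lambda_m|\to\infty$ almost surely. A nonnegative martingale cannot tend to infinity. Hence $\lambda_m\to+\infty$ under $H_1$ and $\lambda_m\to-\infty$ under $H_2$.

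Now stop when $|\lambda_m|\ge T'=\log(2/\delta)$ or after $n$ steps, and decide by the sign of $\lambda_m$. The wrong threshold is reached with probability at most $\delta/2$. For large $n$, the probability of reaching neither is at most $\delta/2$.

By the chain rule, $I_k=\E_k\sum_mI(P_k,W_m)$, where the sum is over the steps taken. The steps with $\lambda_m\ge0$ therefore contribute to $I_1+I_2$ at most
\[
\E_1\sum_m\big(I(P_1,W_m)+e^{-\lambda_m}I(P_2,W_m)\big)\mathbf 1\{0\le\lambda_m<T'\}
\le\E_1\sum_m\bar c_1(\lambda_m)\,d_m\mathbf 1\{0\le\lambda_m<T'\}.
\]
As $\bar c_1$ is nonincreasing, \eqref{eq:occ} bounds this by $\int_0^{T'}\bar c_1+(J+1)\bar c_1(0)$. The other steps are symmetric, and \eqref{eq:seq} follows. The same bound with $T'=\infty$ holds for every finite segment of the unstopped scheme, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:alarm}
Let $K\ge1$ and $s>0$, with $G_1(s)<\infty$. There is a binary mechanism $W$ with jumps at most $\log(1+K)$ such that, for all $t\ge0$,
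\begin{equation}\label{eq:alarm}
R_1(W,t)\le\frac K{d(K,s)}\big(G_1(s)+\log(1+K)\big)(e^{-s}+e^{-t}),\qquad
d(K,s)=(1+Ke^{-s})\,\phi\Big(\frac{1+K}{1+Ke^{-s}}\Big).
\end{equation}
If $\gamma_1(\infty)=0$, then for each $\epsilon>0$ there are binary mechanisms $W_{1,j}$ and a function $\bar c_1$ as in Lemma \ref{lem:seq} such that
\begin{equation}\label{eq:cbar}
\int_0^Tc_1\le\int_0^T\bar c_1\le(1+\epsilon)^4\int_0^T\gamma_1+C_\epsilon\qquad\text{for all }T .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal A=\{\ell\ge s\}$ and $p=P_2(\mathcal A)=e^{-G_1(s)}$, so that $P_1(\mathcal A)\le e^{-s}p$. Put $h=1+(K/p)\mathbf 1_{\mathcal A}$ and $W(1|x)=\eta h(x)$. The means $h_k=\int h\,dP_k$ satisfy $1\le h_1\le1+Ke^{-s}$ and $h_2=1+K$. As $\eta\to0$,
\begin{align*}
\eta^{-1}D(P_1W\|P_2W)&\to h_1\phi(h_2/h_1)\ge d(K,s),\\
\eta^{-1}I(P_k,W)&\to\int\psi(h)\,dP_k-\psi(h_k)<P_k(\mathcal A)\,\frac Kp\log\Big(1+\frac Kp\Big).
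\end{align*}
The first line uses that $y\,\phi(h_2/y)$ decreases on $(0,h_2]$. The second uses $\psi(1+y)<y\log(1+y)$ for $y>0$. Since $\log(1+K/p)\le G_1(s)+\log(1+K)$, every small $\eta$ gives \eqref{eq:alarm} and the bound on the jumps.

For the second claim, choose $K$ with $K/\phi(1+K)<1+\epsilon$, and $t_1>0$ with $e^{-t_1}\le\epsilon$. For each integer $j\ge t_1$, choose $s_j\in[0,j-t_1]$ with $e^{-s_j}G_1(s_j)\le(1+\epsilon)\gamma_1(j-t_1)$. Since $\gamma_1(\infty)=0$ and $G_1\ge G_1(0)>0$, we have $s_j\to\infty$. Hence $G_1(s_j)\to\infty$ and $d(K,s_j)\to\phi(1+K)$.

Thus, for all $j$ from some $j_0$ on, the mechanism $W_{1,j}$ with parameters $(K,s_j)$ satisfies $R_1(W_{1,j},t)\le(1+\epsilon)^4\gamma_1(j-t_1)$ for $t\ge j$. Put $\bar c_1(t)=(1+\epsilon)^4\gamma_1(\lfloor t\rfloor-t_1)$ for $t\ge j_0$. For $j<j_0$ use $W_{1,j_0}$, and let $\bar c_1$ be a large constant on $[0,j_0)$. Then $c_1\le\bar c_1$, and \eqref{eq:cbar} follows.
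\end{proof}

\subsection{Proof of Theorem \ref{thm:bounded}}
\begin{proof}
If (b) holds, then $\gamma_1(\infty)=\gamma_2(\infty)=0$, and Lemmas \ref{lem:seq} and \ref{lem:alarm} give (c). If (c) holds, the total variation distance between the two laws of $Y^n$ tends to $1$. Truncating the scheme gives (a).

Now assume (a), say $\cL(\delta)<A$ for all $\delta$. We do not have \eqref{M}, so we enforce the hypothesis of Lemma \ref{lem:conv} by stopping. If $Z\le e^{-b}$, then by Markov's inequality $fP_1$ gives mass at least $1/2$ to $\{e^\ell\le2e^{-b}\}$. By data processing,
\[
\Delta_1\ge-\tfrac12\log P_1(e^\ell\le2e^{-b})-\log2 .
\]
The right side tends to infinity with $b$. Fix $b\ge1$ for which it is at least $4A$, and let $w$ be given by Lemma \ref{lem:conv} for this $b$ and $\epsilon=1$.

Given $T$, choose $\delta$ with $\delta(1+e^T)\le1/4$, and a protocol with errors at most $\delta$ and $I_1+I_2\le A$. Let $\zeta$ be the first time that some $Z_i$ equals $e^{-b}$, or $N$ if this never happens. If it does happen, then $\sum_i\Delta_{1,i}(\zeta)\ge4A$. By \eqref{eq:stop}, it happens with $\PP_1$-probability at most $1/4$.

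Together with \eqref{eq:tail}, this shows that $\PP_1(\lambda(\tau_t)=t)\ge1/2$ for $t\le T$. The negative part of $\lambda(\tau_t)$ has mean at most $\E_1L(\tau_t)=1$. Hence $\E_1\lambda(\tau_t)\ge t/2-1$, and Lemma \ref{lem:conv} gives $\int_0^Tw\le4A+8$.

As $T$ is arbitrary, $w$ is integrable. So $w(t)=\gamma_1(t+t_0)$ for large $t$, and $\gamma_1$ is integrable. By symmetry so is $\gamma_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:growth}}
\begin{proof}
Let $T=\log(1/\delta)$, and take $b,B_0,B$ from Lemmas \ref{lem:crude} and \ref{lem:sep}. Besides claims 1) and 2) for $k=1$, we prove two statements for every $\epsilon>0$.
\begin{enumerate}
\item[(i)] Every protocol with errors at most $\delta$ has $(1+\epsilon)I_1+\epsilon I_2\ge(1-\epsilon)\int_0^Tc_1-C_\epsilon$.
\item[(ii)] There are $W_{1,j}$ and $\bar c_1$ as in Lemma \ref{lem:seq}, independent of $T$, with $\int_0^T\bar c_1\le(1+\epsilon)\int_0^Tc_1+C_\epsilon$.
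\end{enumerate}
Adding (i) to its counterpart for $k=2$ gives the lower bound in \eqref{eq:growth}. Statement (ii), its counterpart and Lemma \ref{lem:seq} give the upper bound. Adding erasures to a mechanism changes neither $R_k$ nor the bound on its jumps, so the individual leakages can be made as small as desired.

\textit{Case $\gamma_1(\infty)>0$.} Here $G_1(\ell)\ge\gamma_1(\infty)e^\ell$ on $\{\ell\ge0\}$, so \eqref{eq:sep} gives $\phi(Z)\le(B+1/\gamma_1(\infty))\Delta_1$. By \eqref{eq:mech}, $c_1(\infty)>0$. Claim 1) follows because $c_1(t)$ decreases to $c_1(\infty)$.

Given a protocol, the map from $X_i$ to $\Pi$, with the other samples drawn from $P_1$, is a mechanism whose posterior density is $f_i$. So $I_{1,i}\ge c_1(\infty)\E_1\phi(Z_i)$. Summing over $i$ and using \eqref{eq:depth} gives $I_1\ge c_1(\infty)(T-3)$, which proves (i). For (ii), use at every level a single $W$ with $R_1(W,\infty)<(1+\epsilon)c_1(\infty)$, and take $\bar c_1(t)=R_1(W,t)$.

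\textit{Case $\gamma_1(\infty)=0$.} Let $t_1>0$. Multiply \eqref{eq:sep} by $\gamma_1(t+t_1)$ and use \eqref{eq:weight} and \eqref{eq:split}:
\[
\gamma_1(t+t_1)\phi(Z)\le\big(1+B\gamma_1(t_1)\big)\Delta_1+e^{-t-t_1}\big(Z\Delta_2+\psi(Z)\big).
\]
Average over the output of a mechanism, and bound $\E_1\psi(Z)=D(P_2W\|P_1W)$ by Lemma \ref{lem:crude}. This gives
\[
\gamma_1(t+t_1)D(P_1W\|P_2W)\le\big(1+B\gamma_1(t_1)+B_0e^{-t_1}\big)I(P_1,W)+(1+B_0)e^{-t_1}e^{-t}I(P_2,W).
\]
For large $t_1$ it follows that $\gamma_1(t+t_1)\le(1+\epsilon)c_1(t)$ for all $t$. Together with \eqref{eq:cbar}, and since $\epsilon$ is arbitrary, this proves claim 2) and (ii).

For (i), apply Lemma \ref{lem:conv} with $\zeta=N$ and $\alpha=1$. Its hypotheses hold by \eqref{eq:b} and \eqref{eq:depth}, since $\lambda(\tau_t)\ge\min\{\lambda,t\}$. As $\gamma_1$ tends to zero, $\int_0^Tw\ge\int_0^T\gamma_1-C_\epsilon$. Now (i) follows from claim 2).
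\end{proof}

\subsection{Proof of Theorem \ref{thm:rounds}}
Since $\mathsf C(W)\le D(P_1W\|P_2W)$, Lemma \ref{lem:crude} gives $\kappa\ge1/B_0$. Any mechanism with distinct output distributions shows that $\kappa<\infty$.

For the converse, fix an $r$-round protocol and put $A=I_1+I_2$. Let
\[
\omega_j=\sum_\pi\min\{\PP_1(\pi),\PP_2(\pi)\},
\]
where $\pi$ runs over the histories of the coin and the first $j$ rounds. We use the following standard bounds for probability vectors, which follow from the Cauchy--Schwarz and Jensen inequalities:
\begin{equation}\label{eq:BH}
\sum\min\{p,q\}\ge\tfrac12\Big(\sum\sqrt{pq}\Big)^2\ge\tfrac12e^{-D(p\|q)} .
\end{equation}

\begin{lemma}\label{lem:rounds}
Under \eqref{M} there are constants $B_1,B_2$, depending only on the sources, such that
\[
\omega_1\ge\tfrac12\exp\big(-A/\kappa-B_1\sqrt A\big),\qquad \omega_{j+1}\ge\tfrac12\,\omega_j\exp(-B_2A/\omega_j).
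\]
\end{lemma}
\begin{proof}
\textit{First round.} The first bound is convex and decreasing in $A$. So we may condition on the coin and discard the later rounds. The $Z_i$ are then independent, and we use the tilting argument of \cite{SGB}. Let
\[
\chi(s)=\log\E_1L^s=\sum_i\log\E_1Z_i^s .
\]
This function is convex and vanishes at $0$ and $1$. If it is identically zero, then $\omega_1=1$. Otherwise it has a minimizer $s\in(0,1)$, and $-\chi(s)\le A/\kappa$ by the definition of $\kappa$. Put $s_0=1/(2\kappa B_0)\le1/2$.

The slopes $-\chi'(0)$ and $\chi'(1)$ are the two relative entropies between the transcript laws. Both are at most $B_0A$ by Lemma \ref{lem:crude}. If $s\notin[s_0,1-s_0]$, convexity therefore gives $-\chi(s)\le s_0B_0A$. Then \eqref{eq:BH} gives $\omega_1\ge\frac12e^{2\chi(1/2)}\ge\frac12e^{2\chi(s)}\ge\frac12e^{-A/\kappa}$.

If $s\in[s_0,1-s_0]$, let $dQ=L^se^{-\chi(s)}d\PP_1$. Under $Q$, the variable $\log L$ has mean $\chi'(s)=0$ and variance $\chi''(s)$. By Jensen's inequality,
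\[
\omega_1=\E_1\min\{1,L\}\ge e^{\chi(s)}\,\E_Qe^{-|\log L|}\ge\exp\big(\chi(s)-\sqrt{\chi''(s)}\big).
\]
For $s$ in this range, $z^s\log^2z\le C\phi(z)$ for all $z>0$, where $C$ depends only on $s_0$. By data processing, $\E_1Z_i^s\ge\E_1\min\{1,Z_i\}\ge\omega$, where $\omega$ is the mass of $P_1\wedge P_2$. Hence
\[
\chi''(s)\le\sum_i\frac{\E_1[Z_i^s\log^2Z_i]}{\E_1Z_i^s}\le\frac{CB_0A}\omega .
\]
This proves the first bound.

\textit{Later rounds.} Fix a history $\pi$ of $j$ rounds. Unprimed quantities refer to $\pi$, and primed ones to the end of round $j+1$. Given $\pi$, the new messages are independent under both hypotheses, and that of respondent $i$ has likelihood ratio $Z_i'/Z_i$. So the relative entropy of round $j+1$ given $\pi$ is $d(\pi)=\sum_id_i$, where
\[
d_i=\E_1[\log(Z_i/Z_i')|\pi]=\E_1[\phi(Z_i')|\pi]-\phi(Z_i).
\]
Write $u_{k,i}=\E_k[\Delta_{k,i}'|\pi]$. If $Z_i\le e^{2b}$, then \eqref{eq:crude} gives $d_i\le B_0(u_{1,i}+Z_iu_{2,i})$. If $Z_i>e^{2b}$, then \eqref{eq:b} and convexity give $1\le\Delta_{2,i}\le u_{2,i}$, and
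\[
d_i\le b(1+\Delta_{2,i})+b(1+u_{1,i})\le3b(u_{1,i}+u_{2,i}).
\]
In both cases $d_i\le B_2(u_{1,i}+u_{2,i})$, with $B_2=\max\{B_0e^{2b},3b\}$.

Put $q(\pi)=\min\{\PP_1(\pi),\PP_2(\pi)\}$. Since $\sum_\pi\PP_k(\pi)u_{k,i}\le I_{k,i}$, we get $\sum_\pi q(\pi)d(\pi)\le B_2A$. By \eqref{eq:BH} and Jensen's inequality,
\[
\omega_{j+1}\ge\tfrac12\sum_\pi q(\pi)e^{-d(\pi)}\ge\tfrac12\,\omega_j\exp(-B_2A/\omega_j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rounds}]
\textit{Converse.} Put $y_j=\log(1/\omega_j)+\log(1+B_2A)+1\ge1$. By Lemma \ref{lem:rounds} and $\log(2x)\le x$,
\[
\log(1/\omega_{j+1})\le(1+B_2A)/\omega_j=e^{y_j-1}.
\]
Also $\log(1+B_2A)+1\le1+B_2A\le e^{y_j-1}$. Hence $y_{j+1}\le e^{y_j}$. If both errors are at most $\delta$, then $\omega_r\le2\delta$, and so $y_r\ge\log(1/\delta)$. Therefore
\[
\log^{(r)}(1/\delta)\le y_1\le A/\kappa+B_1\sqrt A+\log(1+B_2A)+2 .
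\]
This is the required lower bound. It is uniform in $r$ and uses only \eqref{M}.

\textit{Achievability.} Write $F_r(T)=\cL_r(e^{-T})$ and fix $\epsilon\in(0,1/2]$. Let $\lceil T/\mathsf C(W)\rceil$ respondents use a mechanism $W$ that nearly attains $\kappa$. The Chernoff bound gives
\begin{equation}\label{eq:F1}
F_1(T)\le(\kappa+\epsilon)T+C_\epsilon ,
\end{equation}
which settles $r=1$.

Now assume \eqref{T}, and let $T\ge4$. We append one round with fresh respondents to a protocol. Suppose that its decision was $H_1$; the other case is symmetric. Let $\mathcal A=\{\ell\ge2\log T\}$ and $p=P_2(\mathcal A)$, so that $P_1(\mathcal A)\le p/T^2$. Ask $n=\lceil8T/p\rceil$ respondents whether their sample lies in $\mathcal A$, and decide $H_2$ if and only if at least $np/2$ say yes. By the binomial Chernoff bounds, the error is at most $e^{-np/8}$ under $H_2$ and at most $(2e/T^2)^{np/2}$ under $H_1$. Both are at most $e^{-T}$.

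A Bernoulli variable of mean $q$ has entropy at most $q\log(e/q)$, and $np\le9T$. So this round leaks at most
\[
9T^{-1}\big(G_1(2\log T)+2\log T+1\big)\ \text{ under }H_1,\qquad 9T\big(G_1(2\log T)+1\big)\ \text{ under }H_2 .
\]
By \eqref{T}, these are at most $T^{-1/2}$ and $T^{1+\epsilon}$ once $T\ge T_*(\epsilon)$. The larger cost is paid only when the earlier decision was wrong. Let $\alpha=1+2\epsilon$, and take the earlier protocol to have errors at most $T^{-\alpha}$. We obtain
\begin{equation}\label{eq:rec}
F_{r+1}(T)\le F_r(\alpha\log T)+4T^{-\epsilon}\qquad\text{for }T\ge T_* .
\end{equation}

Enlarge $T_*$ so that $\alpha\log T\le T/2$ for $T\ge T_*$. Put $T_1=\log(1/\delta)$ and $T_{j+1}=\alpha\log T_j$, and apply \eqref{eq:rec} until $j=r$ or $T_j<T_*$. The additive terms are dominated by a geometric series whose sum depends only on $\epsilon$. If we stop with $T_j<T_*$, the remaining term is at most $F_1(T_*)$. Otherwise it is $F_1(T_r)$. In that case $T_r\le\alpha\log^{(r)}(1/\delta)+4$ by induction, because $\alpha\log(\alpha x+4)\le\alpha\log x+2\log6$ for $x\ge1$. Now \eqref{eq:F1} gives
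\[
\cL_r(\delta)\le(\kappa+\epsilon)(1+2\epsilon)\log^{(r)}(1/\delta)+C_\epsilon ,
\]
uniformly in $r$. Finally, $\log^{(r)}(1/\delta)$ is bounded exactly when $r\ge\log^*(1/\delta)-O(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gauss}}
\begin{proof}
Here $C$ denotes absolute constants, and $\mu\le1$. Under $P_2$ we have $\ell\sim\mathcal N(\mu^2/2,\mu^2)$. So $G_1(s)=G_2(s)\le Cs^2/\mu^2$ for $s\ge1$. Take $W_{1,j}$ from \eqref{eq:alarm} with $K=1$ and $s=j+1$, and define $W_{2,j}$ symmetrically. Since $d(1,s)\ge d(1,1)>0$, we may take $\bar c_k(t)=C\mu^{-2}e^{-t/2}$. Lemma \ref{lem:seq} gives the upper bound.

For the lower bound, let $\bar P=(P_1+P_2)/2$ and $h=\tanh(\ell/2)$. Under $\bar P$, the variable $h$ has mean zero and $|h|\le|\ell|/2$. So it is sub-Gaussian with variance proxy $C\mu^2$. Given $f$, let $Q=2f\bar P/(1+Z)$ and $z=(Z-1)/(Z+1)$. Then $\int h\,dQ=z$, and $Q$ is the mixture of the two posteriors with weights $(1\mp z)/2$. The Donsker--Varadhan inequality and the chain rule give
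\[
z^2\le C\mu^2D(Q\|\bar P)\le C\mu^2(\Delta_1+\Delta_2+z^2).
\]
For small $\mu_0$ it follows that $\phi(Z)\le C\mu^2(\Delta_1+\Delta_2)$ whenever $2/3\le Z\le3/2$.

Take a protocol with errors at most $1/4$. Let $\zeta$ be the first time that $L$ or some $Z_i$ leaves $(2/3,3/2)$, or $N$ if none does. Since $\E_1\min\{1,L\}\le1/2$, such an exit has $\PP_1$-probability at least $1/4$. By \eqref{eq:stop}, $\E_1\phi(L(\zeta))=\sum_i\E_1\phi(Z_i(\zeta))$. An exit contributes to at least one side of this identity. Therefore
\[
\tfrac18\min\{\phi(2/3),\phi(3/2)\}\le\sum_i\E_1\phi(Z_i(\zeta))\le C\mu^2\big(I_1+\tfrac32I_2\big),
\]
where the last step uses \eqref{eq:stop} and $L(\zeta)\ge2/3$.
\end{proof}

\section{ILLUSTRATION OF RESULTS}
\textit{Finite alphabets.} For distributions of full support, as in \cite{LSTC16}, the function $\ell$ is bounded. So \eqref{M} holds and $\gamma_k(\infty)>0$. Theorem \ref{thm:growth} gives
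\[
\lim_{\delta\to0}\frac{\cL(\delta)}{\log(1/\delta)}=\inf_W\frac{I(P_1,W)}{D(P_1W\|P_2W)}+\inf_W\frac{I(P_2,W)}{D(P_2W\|P_1W)}>0 .
\]
Thus interaction decouples the two leakage constraints, but the growth stays logarithmic.

\textit{Location families.} Let $P_1$ have density proportional to $\exp(-|x|^p)$ on the real line, and let $P_2$ be a nonzero shift of it. For $0<p\le1$ the function $\ell$ is bounded, and $\cL(\delta)$ has order $\log(1/\delta)$. For $p>1$, $G_k(s)$ has order $s^{p/(p-1)}$, so \eqref{M}, \eqref{T} and the integral test all hold. One round then costs about $\kappa\log(1/\delta)$, two rounds cost about $\kappa\log\log(1/\delta)$, and unrestricted interaction has bounded cost.

\textit{The boundary of the integral test.} Let $\beta>0$. On $(0,\infty)$, give $P_2$ mass at most $1/2$, with $P_2([s,\infty))=\exp(-e^ss^{-\beta})$ for large $s$. On the negative axis put $P_2(-dx)=e^{-x}P_2(dx)$, and place the remaining mass at $0$. Let $P_1$ be the reflection of $P_2$. Then $\ell(x)=x$, condition \eqref{M} holds, and $\gamma_k(t)=t^{-\beta}$ for large $t$. As $\delta\to0$,
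\[
\cL(\delta)\sim\frac2{1-\beta}\Big(\log\frac1\delta\Big)^{1-\beta}\ \text{ if }\beta<1,\qquad
\cL(\delta)\sim2\log\log\frac1\delta\ \text{ if }\beta=1,\qquad
\cL(\delta)=O(1)\ \text{ if }\beta>1 .
\]

\section{Discussion and Concluding Remarks}
We have characterized the pairs of sources that can be distinguished with arbitrarily small error at bounded total leakage. Under the moment condition \eqref{M}, the least leakage is asymptotically the integral, over the public log-odds, of the price of evidence in the single-respondent problem of \cite{LSTC16}. That problem therefore governs fully interactive protocols as well, provided that the weights of its two constraints follow the current odds.

Two features of the model matter. The number of respondents is not limited, and our protocols use many of them because they wait for rare samples. Also, mutual information is an average, and the rare respondent who raises an alarm may reveal a good deal. The tradeoff with a limit on the number of respondents, or with a pointwise limit on leakage, is not determined here. Neither are the growth rate of $\cL(\delta)$ when \eqref{M} fails and the exact value of $\sup_\delta\cL(\delta)$ when it is finite.

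\end{document}
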